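# Limits on the speed of the Fourier–Hankel iteration for the magnetic field of a dendritic compartment

Claude

*Autonomous unpublished manuscript*

## Abstract

The magnetic field of a cylindrical dendritic compartment can be obtained from its axial current by an iteration of Bedard and Destexhe, which alternates Fourier and Hankel transforms. Here, we determine the speed of this iteration and how far linear extrapolation can improve it. We neglect induction and consider a compartment of constant radius whose length is at least this radius. We first show that the worst-case relative error after $n$ cycles is exactly $2^{-n}$, and we obtain the leading error at fixed points in space. We then show that the best convergence factor of linear combinations of the iterates, in the maximum norm, is $3-2\sqrt2\approx0.172$. This lower bound holds for each individual current that is nonzero at an end of the compartment, or is nonzero with constant phase. In contrast, there is no such bound at a fixed recording site off the cylinder. For currents that are smooth near the ends, any positive convergence factor can be reached there, with weights independent of the current.

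## 1 Introduction

The interpretation of microscopic magnetic recordings requires the field of individual dendrites. Bedard and Destexhe [1] proposed to calculate it in two stages. The generalized cable equation [2] gives the axial current in media with complex electric properties. This current fixes the field on the membrane, and an iteration extends the field to the rest of space.

Convergence of the iteration is obtained in Appendix C of [1] from a monotonicity argument, which gives no rate. The method is put forward there as a basis for efficient simulation of complex morphologies and populations. One therefore needs to know how many cycles are required, and how many of them could be saved.

The question is also of interest for another reason. The iteration is a Schwarz alternating method [3] in which the boundaries of the subdomains cross. For crossing discs, the contraction number in the maximum norm is known in terms of the angles [4,5]. For a general linear iteration, the best accelerated rate in operator norm is determined by the spectrum [6]. These results concern the worst initial error. They give neither the error at a recording site nor a lower bound for a prescribed current, and the spectrum of the present iteration does not appear to have been studied.

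In the present paper, we address these questions for one cylinder compartment at least as long as its radius. We state the results in Section 2 and apply them to a ball-and-stick model in Section 3. The proofs are in the Appendices.

## 2 Theory

We first write the iteration as a linear recursion. We next give its error, and finally examine how much of this error extrapolation can remove.

### 2.1 The iteration for a continuous cylinder compartment

Consider a compartment of radius $a$ and length $l$ at a fixed frequency $\omega$. We measure lengths in units of $a$ and set $\ell=l/a$. When induction is neglected, the azimuthal magnetic induction $B$ of [1] satisfies

$$
B_{rr}+\frac{B_r}{r}-\frac{B}{r^2}+B_{zz}=0,\qquad B(1,z)=b(z):=\frac{\mu_0\,i^g(z,\omega)}{2\pi a}\quad(0\le z\le\ell),\tag{1}
$$

and vanishes on the axis and at infinity. The media enter only through the axial current $i^g$. We allow any complex, piecewise Lipschitz $b$. The two circles that bound the membrane are called the *rims*, and $\|\cdot\|$ denotes the supremum norm.

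A cycle has two steps. The Fourier step takes values on the infinite cylinder $r=1$ and solves the equation on both sides of it. This is a convolution in $z$ with the kernel $p_r$ defined by

$$
\int_{\mathbb R}p_r(z)\cos(qz)\,dz=\frac{I_1(qr_<)K_1(qr_>)}{I_1(q)K_1(q)},\qquad r_<=\min(r,1),\quad r_>=\max(r,1).\tag{2}
$$

The Hankel step takes the resulting values on the planes $z=0$ and $z=\ell$ and solves the equation in the two outer half-spaces. On $r=1$, at distance $t$ from the plane, its kernel is

$$
\eta(t,r)=r\int_0^\infty kJ_1(k)J_1(kr)e^{-kt}\,dk .
$$

The unknown is the pair $f=(f_L,f_R)$, where $f_L(t)=B(1,-t)$ and $f_R(t)=B(1,\ell+t)$ for $t>0$. Define integral operators on $(0,\infty)$ by the kernels

$$
S(t,t')=2\int_0^\infty\eta(t,r)\,p_r(t')\,dr,\qquad S_\ell(t,t')=S(t,t'+\ell).
$$

The iteration of [1] is then

$$
f_0=0,\qquad f_{n+1}=\tfrac12Tf_n+c,\qquad T=\begin{pmatrix}S&S_\ell\\ S_\ell&S\end{pmatrix},\tag{3}
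$$

where

$$
c_L(t)=\tfrac12\int_0^\ell S(t,z)\,b(z)\,dz,\qquad c_R(t)=\tfrac12\int_0^\ell S(t,z)\,b(\ell-z)\,dz .
$$

We write $B_n$ for the field obtained by the Fourier step from $b$ and $f_n$, so that $B_0$ is the first-order solution of [1]. The limits are denoted by $f$ and $B$.

### 2.2 Error of the iteration

**Theorem 1.** *If $\ell\ge1$, then for every current and every $n$,*

$$
2^{-n}\max\big(|b(0)|,|b(\ell)|\big)\;\le\;\|B-B_n\|\;\le\;2^{-n}\|b\| .\tag{4}
$$

The two bounds coincide when the current is largest at an end. Some condition on the length is necessary, because the convergence factor tends to $1$ as $\ell\to0$ (Appendix A.4).

The lower bound in (4) comes from the rims. The next result shows that the same factor persists at any distance from them, and also when the ends are sealed.

**Theorem 2.** *Let $\ell\ge1$. There are strictly positive functions $\Phi_L,\Phi_R$, depending only on the geometry, such that at each fixed point with $r\ne0,1$,*

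$$
B-B_n=\frac{2^{-n}}{n^{1/2}}\Big[b(0)\Phi_L+b(\ell)\Phi_R+O(1/n)\Big].\tag{5}
$$

*If $b(0)=b(\ell)=0$, then*

$$
B-B_n=\frac{2^{-n}}{n^{3/2}}\Big[M_L(b)\Phi_L+M_R(b)\Phi_R+O(1/n)\Big].\tag{6}
$$

*The functionals $M_L,M_R$ are linear. Both are strictly positive when $b\ge0$ and $b\not\equiv0$.*

The exponents have a simple interpretation. In the variable $x=-\log t$, the operator $T$ acts near a rim as a symmetric random walk, which is absorbed at distances comparable to the radius. The powers $n^{-1/2}$ and $n^{-3/2}$ are those of its survival and return probabilities.

### 2.3 Lower bound for all linear extrapolations

After $n$ cycles, the smallest error that a linear combination of the iterates can have is

$$
E_n(b)=\inf_{\theta_0,\dots,\theta_n\in\mathbb C}\Big\|B-\sum_{k=0}^n\theta_kB_k\Big\| .
$$

The weights may depend on the current, and even on the exact solution. A lower bound on $E_n$ therefore applies to over-relaxation, Chebyshev iteration, GMRES and Anderson acceleration of (3), started from zero.

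We call a current *nondegenerate* if $b(0),b(\ell)$ are not both zero, or else if $M_L(b),M_R(b)$ are not both zero. By Theorem 2, every nonzero current of constant phase is nondegenerate.

**Theorem 3.** *Let $\ell\ge1$ and $\varrho=3-2\sqrt2$. For every nondegenerate current,*

$$
\lim_{n\to\infty}E_n(b)^{1/n}=\varrho .\tag{7}
$$

*For every current, an error of at most $\varrho^{\,n-o(n)}\|b\|$ is reached by the recursion*

$$
\tilde f_{n+1}=\tilde f_n+8\varrho\big(\tfrac12T\tilde f_n+c-\tilde f_n\big)+\varrho^2(\tilde f_n-\tilde f_{n-1}),\qquad \tilde f_0=\tilde f_{-1}=0 .\tag{8}
$$

Recursion (8) is a second-order Richardson method [7] and costs one cycle per step. Its coefficients do not depend on the length, the frequency or the media.

### 2.4 Extrapolation at a fixed recording site

For the plain iteration, the factor imposed at the rims is seen throughout space. This is no longer true after extrapolation.

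**Theorem 4.** *Let $\ell\ge1$ and $\vartheta>0$. There are weights $\theta_{nk}$, depending only on $\ell$ and $\vartheta$, with the following property. For every current that is infinitely differentiable near both ends, and at each fixed point with $r\ne1$,*

$$
B-\sum_{k=0}^n\theta_{nk}B_k=O(\vartheta^{\,n}).\tag{9}
$$

The proof uses the generating function $\sum_n w^nT^nc$, which has a branch cut along $w\ge1$. The jump across this cut gives the lower bound of Theorem 3. At a fixed site, however, the substitution $w=\cos^2(\pi\zeta/2)$ removes the branching altogether.

## 3 Application to a ball-and-stick model

The dendrite simulated in [1] has length $600~\mu$m and diameter $2~\mu$m, so that $\ell=600$. Its current is a sum of two exponentials between consecutive synapses, and is smooth near both ends. By (4), ten cycles guarantee an error below $10^{-3}\|b\|$ at every frequency, for both resistive and diffusive media.

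Place the soma at $z=0$ and seal the distal end. Then $b(\ell)=0$, while $b(0)$ is proportional to $V_m/Z_s$, where $V_m$ and $Z_s$ are the voltage and impedance of the soma. At every frequency where $V_m\ne0$, the current is nondegenerate, and (5) gives

$$
B-B_n\sim 2^{-n}n^{-1/2}\,b(0)\,\Phi_L .
$$

Thus, stopping the iteration leaves an error whose leading term has the frequency profile of the somatic current, wherever the synapses lie along the dendrite. The asymptotic costs follow from the theorems.

| Method | Error measured | Cycles per decimal digit |
|---|---|---|
| Iteration of [1] | over all space, or at a fixed site | $3.32$ |
| Best linear extrapolation | over all space | $1.31$ |
| Weights of Theorem 4 | at a fixed site | arbitrarily small |

## Discussion

We have determined how far linear extrapolation can improve the iteration of [1]. If accuracy is required everywhere, the number of cycles for a nondegenerate current can be divided asymptotically by $\log_2(3+2\sqrt2)\approx2.54$, and by no more. At fixed sites off the cylinder, and for currents smooth near the ends, the possible gain is unbounded.

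Several ingredients come from earlier work. The factor $1/2$ at a rim is the classical ratio of angles, as in [4,5]. Logarithmic coordinates at a corner go back to Mellin methods [8]. Our treatment of the resolvent follows ideas from scattering theory [9,10]. Acceleration by a change of variable in a generating function is classical [11], and has been developed on Riemann surfaces in [12]. Polynomial factors that damp singularities are familiar from Padé approximation [13]. To our knowledge, the global bound (4), the laws (5)–(6), the lower bound for individual currents and its contrast with (9) are new.

The results have three main restrictions. They concern exact transforms and a constant diameter. The lower bound (7) is not proved for degenerate currents. Finally, the weights of Theorem 4 depend on poles that we have not located, and they may amplify rounding errors. Recursion (8) is the improvement that can be used directly.

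# Appendices

## A Positivity and proof of Theorem 1

Throughout, $C$ denotes a constant that may change from line to line. Inequalities between pairs are componentwise, and a scalar function $u$ also denotes the pair $(u,u)$.

### A.1 The kernels

If $B$ solves the equation in (1), then $B/r$ is harmonic in $\mathbb R^5=\mathbb R^4\times\mathbb R$, where $r$ is the radial coordinate of $\mathbb R^4$. Thus $p_r/r$ is the density of the axial position at which a Brownian motion hits $r=1$. The hitting time is independent of the axial motion, so $p_r$ is a mixture of centered Gaussians. Similarly, $r\eta$ is the half-space Poisson kernel $Ct(t^2+|y|^2)^{-5/2}$ integrated over a sphere. It follows that $S$ is positive and decreasing in $t'$, and that $|\partial_tS|\le4S/t$.

For nonnegative, continuous, compactly supported data, either step produces a field $B=O(\min(r,1/r))$. The function $\sqrt r\,B$ has planar Laplacian $\frac34r^{-3/2}B\ge0$. Extended by zero to $r<0$, it is bounded and subharmonic, and so lies below its planar Poisson integral. This gives

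$$
\sqrt r\,p_r(z)\le\frac{|r-1|}{\pi[(r-1)^2+z^2]},\qquad \frac{\eta(t,r)}{\sqrt r}\le\frac{t}{\pi[(r-1)^2+t^2]} .\tag{A.1}
$$

Consequently $S$ is continuous, and

$$
S(t,t')\le S_0(t,t'):=\frac{4t}{\pi^2}\int_0^\infty\frac{y\,dy}{(y^2+t^2)(y^2+t'^2)}=\frac{4t}{\pi^2}\,\frac{\log(t/t')}{t^2-t'^2}.\tag{A.2}
$$

In the variable $x=-\log t$, the operator $S_0$ is convolution with the probability density

$$
\kappa(x)=\frac{2x}{\pi^2\sinh x},\qquad \hat\kappa(\xi)=\operatorname{sech}^2\frac{\pi\xi}{2}.
$$

We use the classical integrals [14]

$$
2\int_0^\infty \frac{J_1(k)J_1(kr)}{k}\,dk=\min(r,1/r),\qquad \int_0^\infty\frac{kJ_1(k)J_1(kr)}{k^2+q^2}\,dk=I_1(qr_<)K_1(qr_>),\tag{A.3}
$$

and $\int_0^\infty J_1(k)^2k^{-2}dk=4/(3\pi)$. Since $p_r$ has mass $\min(r,1/r)$, we obtain

$$
s(t):=(S1)(t)=2\int_0^\infty \frac{J_1(k)^2}{k}e^{-kt}dk,\qquad s(0)=1,\qquad \int_0^\infty s\,dt=\sigma:=\frac8{3\pi}.
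$$

The bound $J_1(k)^2\le\min(k^2/4,\,C/k)$ gives $s\le1/(2t^2)$ and $0<1-s\le Ct^{1/2}$.

The function $g=-s'$ is positive, has integral $1$, and tends to infinity at $t=0$. It is the trace on $r=1$ of the field $2\int_0^\infty J_1(k)J_1(kr)e^{-k|z|}dk$. The Hankel step from $z=0$ reproduces this field. By (2) and (A.3), so does the Fourier step. Hence $Sg=g$.

### A.2 A maximum principle

**Lemma 1.** *Let $\ell\ge1$. Then $Ts\le s$. Moreover, a bounded continuous pair $u$ with $0\le u\le Tu$ is zero.*

*Proof.* Since $S(t,\cdot)$ is decreasing, it is a mixture of indicators of intervals $(0,y)$. Thus $SF\ge0$ whenever $S|F|$ is finite and $\int_0^yF\ge0$ for all $y$.

Let $\tau$ be translation to the right by $\ell$, with the value zero on $(0,\ell)$. Then $S_\ell=S\tau$, and $s-Ts=SF$ with $F=1-s-\tau s$. We have $F\ge0$ on $(0,\ell)$, and for $y\ge0$,

$$
\int_0^{\ell+y}F=\ell-\int_0^{\ell+y}s+\int_0^y(1-s)\;\ge\;1-\sigma+(y-\sigma)_+\;>0 .
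$$

This proves $Ts\le s$.

Next put $h=1+g+13s$. Then

$$
h-Th=(1-s)+S(13F-\tau1-\tau g).
$$

The function in the last parentheses is nonnegative on $(0,\ell)$. Its integral over $(0,\ell+y)$ is at least

$$
13(1-\sigma)+(y-\sigma)-y-1=12-14\sigma>0 .
$$

Hence $Th<h$ everywhere.

Now let $0\le u\le Tu$. Since $u\le2\|u\|s$, the ratio $u/h$ tends to zero both as $t\to0$ and as $t\to\infty$. If it had a positive maximum $m$, then at that point $mh=u\le Tu\le mTh<mh$, which is impossible. ∎

### A.3 Proof of Theorem 1

If the data on the whole cylinder are bounded by $\|b\|$, one cycle returns values bounded by $\|b\|s\le\|b\|$. By induction, $|f_n|\le\|b\|s$, and in particular $|c|\le\|b\|s$. By Lemma 1, the series $f=\sum_k2^{-k}T^kc$ converges uniformly, and

$$
|f-f_n|=2^{-n}|T^nf|\le2^{-n}\|b\|s .
$$

The Fourier step does not increase the supremum norm, which gives the upper bound.

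As $t\to0$, the mass of $S(t,\cdot)$ tends to $1$, and by (A.2) it concentrates at $t'=0$. Therefore $f_{n+1,L}(0^+)=\frac12f_{n,L}(0^+)+\frac12b(0)$, so that $(f-f_n)_L(0^+)=2^{-n}b(0)$. The right rim is treated in the same way. ∎

### A.4 Short compartments

Fix $\lambda<1$. On a sufficiently long closed interval in $x$, convolution with $\kappa$ has its largest eigenvalue above $\lambda$, as the Rayleigh quotient of a constant shows. The eigenfunction $\psi$ is continuous and strictly positive on the interval. Translate the interval so that its smallest value of $t$ is $\sqrt\ell$, and extend $\psi$ by zero.

On this interval, (A.2) gives $S_0(t,t'+\ell)\ge(1+\sqrt\ell)^{-2}S_0(t,t')$. Also, $\int(S_0-S)\,dt'=1-s(t)$ tends to zero uniformly there as $\ell\to0$. Hence $\frac12T\psi\ge\lambda\psi$ for small $\ell$.

If $b\ge0$ and $b\not\equiv0$, then $c\ge\delta\psi$ for some $\delta>0$. The iterates increase and are bounded, and $f-f_n\ge2^{-n}T^nc\ge\delta\lambda^n\psi$. Thus no convergence factor below $1$ holds for all lengths.

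From now on, $\ell\ge1$.

## B The resolvent and proof of Theorem 2

We use the analytic Fredholm theorem [15] in the following form. Let $A(\zeta)$ be an analytic family of compact operators on a Banach space, defined on a connected open set. If $I-A(\zeta)$ is invertible at one point, then its inverse is meromorphic on that set.

### B.1 Comparison with an absorbed random walk

We work in the variable $x=-\log t$. Let $X_\beta$ be the space of continuous pairs with finite norm $\|u\|_\beta=\sup_x e^{\beta x_+}|u(x)|$. Let $R$ act on each component with the kernel $\kappa(x-y)-\kappa(x+y)$ for $x,y>0$, and zero otherwise. Both $T$ and $R$ are bounded on $X_\beta$ for $|\beta|<1$. Put $V=T-R$.

**Lemma 2.** *For $0<\alpha\le1/10$, the operator $V:X_{-\alpha}\to X_\alpha$ is compact.*

*Proof.* Each entry of the kernel satisfies $|V(x,y)|\le\kappa(x-y)$. We also have $\int|V(x,y)|\,dy\le Ce^{-|x|/2}$. For $x<0$ this follows from $T1\le2s$. For $x>0$ it follows from

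$$
(S_0-S)1=1-s,\qquad (S_0-R)1=2\int_x^\infty\kappa,\qquad S_\ell1\le\int_x^\infty\kappa .
$$

The Cauchy–Schwarz inequality now gives

$$
e^{\alpha x_+}\int|V(x,y)|e^{\alpha y_+}dy\le Ce^{2\alpha x_+-|x|/4}\le Ce^{-|x|/20}.
$$

By dominated convergence, $x\mapsto V(x,\cdot)$ is continuous in $L^1(e^{\alpha y_+}dy)$. The Arzelà–Ascoli theorem completes the proof. ∎

Set $w=\cos^2(\pi\zeta/2)$, which maps the strip $0<\operatorname{Re}\zeta<2$ onto $\mathbb C\setminus[1,\infty)$. Odd reflection and Fourier inversion of $w\hat\kappa/(1-w\hat\kappa)$ give the resolvent $G_0(\zeta)=(I-wR)^{-1}$:

$$
G_0(\zeta)u(x)=u(x)+1_{x>0}\int_0^\infty[\Gamma_\zeta(x-y)-\Gamma_\zeta(x+y)]\,u(y)\,dy,\tag{B.1}
$$

$$
\Gamma_\zeta(x)=\frac1\pi\cot\frac{\pi\zeta}2\;\frac{\sinh((1-\zeta)x)}{\sinh x}.
$$

### B.2 The spectrum

**Lemma 3.** *The spectrum of $T$ on $X_0$ is contained in $[0,1]$.*

*Proof.* Let $w\notin[1,\infty)$. By Lemma 2, $I-wT$ is a compact perturbation of an invertible operator. It therefore suffices to exclude a bounded $\varphi\ne0$ with $\varphi=wT\varphi$. Lemma 1, applied to $|\varphi|$, shows that $|w|>1$. We show that $w>0$, which is a contradiction.

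From $\varphi=wG_0V\varphi$ we get $\varphi=O(t^\beta)$ at the rims, for some $0<\beta<1$. Also $|\varphi|\le Cs$, and

$$
|\varphi'(t)|\le4|w|\,T|\varphi|/t\le C\min(t^{\beta-1},t^{-3}).
$$

Extended by zero on the membrane, $\varphi$ therefore lies in $W^{1,p}(\mathbb R)$ for some $1<p\le2$, and hence in $H^{1/2}(\mathbb R)$.

Let $u_1$ be its Fourier extension divided by $r$. The Dirichlet integral of $u_1$ in $\mathbb R^5$ is a constant times $\int|\hat\varphi(q)|^2/(I_1K_1)(|q|)\,dq$, and is finite. Let $u_2$ be obtained from $u_1$ by harmonic replacement in the two half-spaces, which is the Hankel step.

On the cylinder, $u_2=u_1/(2w)$, and $u_1$ is harmonic off the cylinder. In the slab, $u_2=u_1$, and $u_2$ is harmonic outside the slab. For the Dirichlet inner product, these two facts give, as in [3],

$$
\frac1{2w}\langle u_1,u_1\rangle=\langle u_2,u_1\rangle=\langle u_2,u_2\rangle .
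$$

Hence $w>0$. ∎

### B.3 Expansion at the edge of the spectrum

Fix $0<\alpha\le1/10$. In the strip $|\operatorname{Re}\zeta|<\alpha$ we have $|\zeta\Gamma_\zeta(x)|\le Ce^{-|x|\operatorname{Re}\zeta}$, locally uniformly in $\zeta$. The residue of $\Gamma_\zeta$ at $\zeta=0$ is constant in $x$ and cancels in (B.1). Thus $G_0(\zeta):X_\alpha\to X_{-\alpha}$ is analytic in this strip. Near zero, the kernel in (B.1) equals

$$
\frac2{\pi^2}\big[(x+y)\coth(x+y)-(x-y)\coth(x-y)\big]-\frac{4}{\pi^2}xy\,\zeta+O(\zeta^2).\tag{B.2}
$$

The first term lies between $0$ and $4y/\pi^2$, and tends to $4y/\pi^2$ as $x\to\infty$. In particular, $G_0(0)$ maps $X_\alpha$ into $X_0$.

The operator $A(\zeta)=I-wVG_0(\zeta)$ on $X_\alpha$ is invertible at $\zeta=0$. Indeed, if $A(0)\psi=0$, then $u=G_0(0)\psi$ is bounded and satisfies $Tu=u$. Lemma 1 gives $u=0$, and so $\psi=(I-R)u=0$. It follows that

$$
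G(\zeta)=G_0(\zeta)A(\zeta)^{-1}:X_\alpha\to X_{-\alpha}\tag{B.3}
$$

is meromorphic for $|\operatorname{Re}\zeta|<\alpha$ and analytic at $0$. It continues $(I-wT)^{-1}$. The identities $(I-wT)Gu=G(I-wT)u=u$ persist for $u\in X_\alpha$.

Let $e_L=(1,0)$ and $e_R=(0,1)$. For $j=L,R$, define

$$
m_j(u)=\lim_{x\to\infty}[G(0)u]_j(x)=\frac4{\pi^2}\int_0^\infty y\,[A(0)^{-1}u]_j\,dy,\qquad \varphi_j=(I+G(0)V)(x_+e_j).
$$

Since $w'(0)=0$, differentiating (B.3) and using (B.2) gives

$$
G'(0)u=-m_L(u)\varphi_L-m_R(u)\varphi_R .\tag{B.4}
$$

We need three properties of these quantities.

1. **The $\varphi_j$ are linearly independent and strictly positive.** Each $\varphi_j-x_+e_j$ is bounded, which gives independence. Since $Rx_+=x_+$, we have $T\varphi_j=\varphi_j$. The negative part of $\varphi_j$ is bounded and satisfies $\varphi_j^-\le T\varphi_j^-$, so it vanishes by Lemma 1. Strict positivity follows from that of the kernel.

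2. **If $u\in X_0$ and $(I-T)u\in X_\alpha$, then $m_j((I-T)u)$ is the value of $u_j$ at the rim.** Indeed, Lemma 1 gives $G(0)(I-T)u=u$. In particular, $m_j(Tu)=m_j(u)$ for $u\in X_\alpha$.

3. **If $u\in X_\alpha$ is nonnegative and nonzero, then $m_j(u)>0$.** Lemma 1, applied to the negative part of $G(0)u$, shows that $m_j$ is a positive functional. Suppose $m_j(u)=0$. Then $m_j(Tu)=0$ with $Tu>0$ everywhere, so $m_j$ vanishes on all compactly supported pairs. The pair $(I-T)(se_j)=O(e^{-|x|/2})$ is a limit of such pairs in $X_\alpha$. But $m_j$ equals $1$ on it by property 2, a contradiction.

### B.4 Proof of Theorem 2

For $u\in X_\alpha$, the series $\sum w^nT^nu$ continues analytically to $\mathbb C\setminus[1,\infty)$ by Lemma 3. Near $w=1$ it is a convergent series in $\sqrt{1-w}$, because $\zeta=\frac2\pi\arcsin\sqrt{1-w}$.

For a function with these properties, the transfer theorem [16] states that the $n$th coefficient is $-a_1/(2\sqrt\pi\,n^{3/2})+O(n^{-5/2})$, where $a_1$ is the coefficient of $\sqrt{1-w}$. Its proof by contour integration also applies to Banach-valued functions. By (B.4), we obtain in $X_{-\alpha}$

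$$
T^nu=(\pi n)^{-3/2}\sum_jm_j(u)\varphi_j+O(n^{-5/2}).\tag{B.5}
$$

By (A.2) and the Lipschitz condition, both $c$ and $Tc$ equal $\frac12(b(0),b(\ell))+O(t^{1/2})$ near the rims. Thus $d=(I-T)c$ lies in $X_{1/10}$, with $m_L(d)=b(0)/2$ and $m_R(d)=b(\ell)/2$. By (B.5) and Abel's theorem, $\sum_kT^kd=G(0)d=c$. Therefore

$$
T^nc=\sum_{k\ge n}T^kd=\pi^{-3/2}n^{-1/2}\big[b(0)\varphi_L+b(\ell)\varphi_R\big]+O(n^{-3/2}).
$$

If both ends are sealed, then $c\in X_\alpha$, and (B.5) applies to $c$ itself. In this case we set $M_j(b)=m_j(c)$. Property 3 gives the stated positivity.

We insert these expansions in $f-f_n=\sum_{k\ge n}2^{-k}T^kc$ and apply the Fourier step, with zero data on the membrane. Its value at a point with $r\ne0,1$ is a bounded, strictly positive functional on $X_{-\alpha}$. This proves (5) and (6), with $\Phi_j$ the Fourier extension of $2\pi^{-3/2}\varphi_j$. ∎

## C Proof of Theorem 3

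### C.1 Upper bound

Since $1+\varrho^2=6\varrho$, recursion (8) gives $f-\tilde f_n=Q_n(T)f$, where

$$
Q_n(\lambda)=\varrho^n\big[U_n(2\lambda-1)-\varrho\,U_{n-1}(2\lambda-1)\big]
$$

and $U_n$ is the Chebyshev polynomial of the second kind. For each $\delta>0$, we have $|Q_n|\le C\varrho^n(1+\delta)^n$ on a sufficiently thin ellipse around $[0,1]$. By Lemma 3 and Cauchy's formula, $\|Q_n(T)\|$ obeys a bound of the same form.

Finally, $\tilde f_n$ is a linear combination of $f_1,\dots,f_n$. Since $f_0=0$, we can choose $\theta_0$ so that the weights sum to $1$. The corresponding field is then $\sum\theta_kB_k$.

### C.2 Lower bound

Take any weights whose error is $\varepsilon\le\|b\|/2$, and put $Q(\lambda)=\sum_k\theta_k(\lambda/2)^k$. On the membrane, the error is $(1-Q(2))b$, so $|Q(2)|\ge1/2$. On the rest of the cylinder it is $(1-Q(2))f+Q(T)f$, so $\|Q(T)f\|\le2\varepsilon$. Since $d=(I-T)(I-\frac12T)f$ and $\|T\|\le2$, we get

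$$
\|Q(T)d\|_0\le12\varepsilon .
$$

Let $H=\max_{[0,1]}|Q|$. Chebyshev's extremal inequality gives $|Q(2)|\le H(3+2\sqrt2)^n$, and therefore

$$
H\ge\varrho^n/2 .\tag{C.1}
$$

It remains to bound $H$ in terms of $\varepsilon$. The coefficients of $Q$ are at most $C^nH$. Hence $\|Q(T)d\|_{1/10}\le CD^nH$, where $D\ge1$ depends only on $\ell$. For $0<\alpha<1/10$, interpolation between the two weighted norms gives

$$
\|Q(T)d\|_\alpha\le C\varepsilon^{1-10\alpha}(D^nH)^{10\alpha}.\tag{C.2}
$$

Consider the jump $\Delta(\zeta)=G(\zeta)-G(-\zeta)$. On $X_\alpha$ we have $\Delta(\zeta)(I-wT)=0$, and therefore

$$
\Delta(\zeta)\,Q(T)d=Q(1/w)\,\Delta(\zeta)d .\tag{C.3}
$$

For a nondegenerate current, $\Delta(\zeta)d$ is not identically zero. If an end current is nonzero, this follows from (B.4) applied to $d$. Otherwise it follows from (B.4) applied to $c$, together with $\Delta d=(1-1/w)\Delta c$.

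Take $\zeta=i\xi$ with $\xi>0$. Then $\lambda=1/w=\operatorname{sech}^2(\pi\xi/2)$ runs through $(0,1)$. The poles of $\Delta$ and the zeros of $\Delta d$ are discrete. For any $0<\delta<1$, we can thus avoid them on a compact set of values of $\lambda$ of measure at least $1-\delta$. On this set, (C.3) gives

$$
|Q(\lambda)|\le C\|Q(T)d\|_\alpha ,
$$

with $C$ independent of $Q$ and $n$.

The Remez inequality [17] implies that a polynomial of degree at most $n$, bounded by $1$ on such a set, is bounded on $[0,1]$ by $\rho_\delta^n$, where $\rho_\delta=(1+\sqrt\delta)/(1-\sqrt\delta)$. Combined with (C.2), this gives

$$
H^{1-10\alpha}\le C\,(\rho_\delta D^{10\alpha})^n\,\varepsilon^{1-10\alpha}.
$$

Using (C.1), we conclude that

$$
\liminf_{n\to\infty} E_n(b)^{1/n}\ge\varrho\,(\rho_\delta D^{10\alpha})^{-1/(1-10\alpha)} .
$$

Letting $\delta\to0$ and $\alpha\to0$ proves (7). ∎

## D Proof of Theorem 4

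### D.1 The kernel to all orders

For an integer $N\ge2$, let $\mathcal E_N$ consist of the measurable functions, or pairs, that are bounded on $t\ge1$ and satisfy

$$
u(t)=\sum_{j=0}^N\sum_{i=0}^2u_{ij}\,t^j\log^it+O(t^{N+1/2})\qquad(0<t<1).
$$

This is a Banach space, normed by the coefficients and the best constants in the two bounds.

We call a piecewise continuous Banach-valued function on $(0,\infty)$ *admissible* if its norm is integrable at infinity and it has, at zero, an asymptotic expansion to all orders in $t^j$ and $t^j\log t$, with $j\ge0$.

**Lemma 4.** *Write $V(t,t')$ for the kernel of $V$ with respect to $dt'$. Each entry of $t'\mapsto V(\cdot,t')$ is admissible with values in $\mathcal E_N$. If $b$ is smooth near the ends, then $c\in\mathcal E_N$.*

*Proof.* Put $\mathcal J(k)=\pi kJ_1(k)^2$ and $\mathcal I(q)=2qI_1(q)K_1(q)$. By (2), (A.3) and cosine inversion,

$$
S(t,t')=\frac4{\pi^2}\int_0^\infty\cos(qt')\,\frac{q}{\mathcal I(q)}\int_0^\infty\frac{\mathcal J(k)e^{-kt}}{k^2+q^2}\,dk\,dq .\tag{D.1}
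$$

The same formula with $\mathcal J=\mathcal I=1$ gives $S_0$.

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Write

$$
\mathcal J=\chi\mathcal J_1+\mathcal J_2,\qquad \mathcal J_1(k)=\frac{\pi k}2\big(J_1(k)^2+Y_1(k)^2\big).
$$

For $k\ge2$, the term $\mathcal J_2$ is a sum of $e^{\pm2ik}$ times smooth functions of $1/k$. We use two elementary facts.

- **(a)** For $j\ge1$, the Laplace and cosine transforms of $\chi(k)k^{-j}$ have the form $A_0(t)+A_1(t)\log t$, with $A_0,A_1$ smooth on $[0,1]$. An integrable amplitude that is $O(k^{-\nu-2})$ has a transform of class $C^\nu$.
- **(b)** For $j\ge0$, the integrals $\int k^j\mathcal J_2e^{-kt}dk$ and $\int k^j\mathcal J_2e^{-kt}(k^2+q^2)^{-1}dk$ are smooth up to $t=0$, with bounds uniform in $q$. This follows by repeated integration by parts of $e^{(\pm2i-t)k}$, and from $\mathcal J_2=O(k^3)$ at zero.

*The region $t,t'<1$.* Say that a kernel is of *product type* if, for every $\nu$, it can be written as

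$$
\sum_{i,j\le1}A_{ij}(t,t')\log^it\,\log^jt',\qquad A_{ij}\in C^\nu([0,1]^2).
$$

We claim that $S-S_0$ is of product type. To see this, we split both double integrals using $\chi(k)$ and $\chi(q)$.

The terms containing $1-\chi(q)$ are smooth in $t'$. They are of product type by (b), and by (a) after expansion in $1/k$.

In the terms containing $\chi(q)$ and either $\mathcal J_2$ or $1-\chi(k)$, we expand $(k^2+q^2)^{-1}$ in a finite geometric series in $k^2/q^2$. By (b), the inner integral has an expansion in $q^{-2}$ with values in $C^\nu[0,1]$. Then (a) applies in $q$.

The remaining term has amplitude

$$
\chi(k)\chi(q)\,\frac{q}{\mathcal I(q)}\,\frac{\mathcal J_1(k)-\mathcal I(q)}{k^2+q^2}.\tag{D.2}
$$

The asymptotic series of $\mathcal J_1(k)$ and $\mathcal I(q)$ coincide to all orders under the substitution $k^2=-q^2$ [14, Eqs. 10.18.17 and 10.40.6]. Both series can be differentiated termwise. Hence there is a single smooth positive function $\mathcal A$ on $[-1,1]$ such that

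$$
\mathcal J_1(k)=\mathcal A(k^{-2}),\qquad \mathcal I(q)=\mathcal A(-q^{-2}).
$$

Their difference is divisible by $k^{-2}+q^{-2}$. Thus (D.2) is $\chi(k)\chi(q)k^{-2}q^{-1}$ times a smooth function of $(k^{-2},q^{-2})$. Taylor's formula in both variables, together with (a), proves the claim.

The kernel

$$
(S_0-R)(t,t')=-\frac{4t}{\pi^2}\,\frac{\log(tt')}{1-t^2t'^2}
$$

is also of product type, since its singularity at $tt'=1$ is removable. Therefore $S-R$ is of product type, and Taylor's formula gives the required expansion with values in $\mathcal E_N$.

*The region $t\ge1$, $t'<1$.* Here $R=0$. The inner integral in (D.1) is bounded and has an expansion in $q^{-2}$, uniformly in $t$. Fact (a) gives the required expansion in $t'$.

*The region $t'\ge1$.* Again $R=0$. The function $p_r(t')$ solves the field equation on each side of $r=1$ and vanishes on $r=1$. By (A.1), and by the mean value property in $\mathbb R^5$ near the axis, it is $O(t'^{-3/2})$ uniformly in $r$. Schauder estimates give the same bound for its derivatives in $t'$, and for its one-sided derivatives of every order on $1/2\le r\le2$.

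Split this function with a smooth cutoff in $r$. The part that vanishes near $r=1$ contributes to $S$ a bounded function of $t$, smooth up to $t=0$. For the part supported in $[1/2,2]$, we integrate by parts using Bessel's equation. Up to a remainder of any prescribed order, its Hankel transform is a finite combination of $k^{-j}J_1(k)$ and $k^{-j}J_1'(k)$, with $j\ge1$.

The products $kJ_1^2$ and $kJ_1J_1'$ split into smooth and oscillating parts as $\mathcal J$ does, so (a) and the argument of (b) apply. Hence $t'\mapsto S(\cdot,t')$ is smooth from $[1,\infty)$ into $\mathcal E_N$, with norm $O(t'^{-3/2})$. Since $\ell\ge1$, this also shows that $S_\ell$ is admissible.

*The source.* By the preceding cases, it remains only to examine $\int_0^1S_0(t,z)b(z)\,dz$ for $t<1$. In the variable $x$, this is the convolution of $\kappa$ with $b(e^{-x})1_{x>0}$. As $x\to\infty$, the first factor has an expansion in $xe^{-jx}$ and the second has one in $e^{-jx}$. Termwise integration gives an expansion in $x^ie^{-jx}$ with $i\le2$. The same holds at the right end, so $c\in\mathcal E_N$. ∎

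### D.2 Continuation of the generating function

Let $\psi$ be admissible and let $u\in\mathcal E_N$. Put $\tilde\psi(x)=e^{-x}\psi(e^{-x})$. By (B.1),

$$
\int_0^\infty\psi\,G_0(\zeta)u\,dt=\int_0^\infty\psi u\,dt+\int_0^\infty\Gamma_\zeta(y)Z(y)\,dy,\tag{D.3}
$$

where, with $u$ written as a function of $x$,

$$
Z(y)=\int_0^\infty\big[\tilde\psi(x+y)u(x)+\tilde\psi(x)u(x+y)\big]dx-\int_0^y\tilde\psi(x)u(y-x)\,dx .
$$

Inserting the two expansions shows that $Z$ is a finite sum of terms $y^ie^{-jy}$, with $0\le j\le N$, plus a remainder $O(e^{-Ny})$. The coefficients and the remainder depend boundedly and linearly on $u$. Moreover,

$$
\Gamma_\zeta(y)=\frac1\pi\cot\frac{\pi\zeta}2\;\frac{e^{-\zeta y}-e^{-(2-\zeta)y}}{1-e^{-2y}} .
$$

Termwise integration on $y\ge1$ therefore continues (D.3) analytically, in operator norm, to the connected set

$$
\Omega_N=\{-N<\operatorname{Re}\zeta<N+2\}\setminus(\mathbb Z\setminus\{1\}).
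$$

By Lemma 4, this applies to $VG_0(\zeta)$ as an operator on $\mathcal E_N$. For $\zeta$ near $1$, this operator is compact. Indeed, $G_0(\zeta)u$ is $O(1+t^{-1/10})$, and $(1+t'^{-1/10})V(\cdot,t')$ is Bochner integrable in $\mathcal E_N$, so the operator is a norm limit of operators of finite rank. The identity theorem, applied modulo compact operators, gives compactness throughout $\Omega_N$. Since $w=0$ at $\zeta=1$, the inverse $(I-wVG_0)^{-1}$ is meromorphic on $\Omega_N$.

Fix a point with $r\ne1$. Let $F$ be the value at this point of the Fourier extension of $(I-wT)^{-1}c$, with zero data on the membrane. The kernels $p_r(z+t)$ and $p_r(z-\ell-t)$ are admissible functions of $t$. Thus (B.3) and (D.3) continue $F$ meromorphically to $\Omega_N$. Its poles are among those of $(I-wVG_0)^{-1}$, with no higher order, and the latter depend neither on $b$ nor on the point.

All these functions are invariant under $\zeta\mapsto2-\zeta$. We may therefore regard $F$ as a function of $v=(1-\zeta)^2$, with $w=\sin^2(\pi\sqrt v/2)$. It is meromorphic on the disc $|v|<(N+1)^2$ with the points $1,4,\dots,N^2$ removed. By Lemma 3, it is analytic at $v=0$ and at $v=1/4$. At the latter point $w=1/2$, so $F(1/4)=B-B_0$.

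### D.3 Construction of the weights

Choose $N$ with $N^{-2}\le\vartheta$, and set

$$
\Pi(v)=\prod_{j=1}^N\frac{v-j^2}{1/4-j^2}.
$$

Choose $\epsilon>0$ so that $|\Pi|^\epsilon\le2$ on the circle $|v|=N^2+1$. Around each point $j^2$, choose an open disc of radius less than $1/2$, so small that $|\Pi|^\epsilon\le N^{-2}$ on its boundary. Let $\mathcal D$ be the closed disc $|v|\le N^2+1$ with these small discs removed.

The compact set $\mathcal D$ contains only finitely many possible poles of $F$. Let $W$ be a polynomial that cancels them, normalized by $W(1/4)=1$. Put

$$
F_n=W\,\Pi^{\lceil\epsilon n\rceil}F ,
$$

and let $Y_n$ be the Taylor polynomial of $F_n$ at $0$, of degree $n-1$, evaluated at $1/4$. The residue theorem gives

$$
F(1/4)-Y_n=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{F_n(v)}{(4v)^n\,(v-1/4)}\,dv .
$$

The outer circle contributes $O((2N^2)^{-n})$, and each small circle contributes $O(N^{-2n})$.

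Finally, $w$ vanishes at $v=0$. Hence $Y_n$ is a linear combination of the first $n$ coefficients of $F$ in powers of $w$, which are $2^k(B_{k+1}-B_k)$ for $k<n$. Thus $B_0+Y_n=\sum_{k\le n}\theta_{nk}B_k$, with weights that depend neither on the current nor on the point. This proves (9). ∎
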